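# A Short Convergence Proof for Trust–Region Interior–Point SQP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Heinkenschloss, and Vicente proved that their trust–region interior–point SQP algorithms drive the first–order KKT residual to zero along a subsequence. They assume smooth bounded problem data, a uniformly invertible state Jacobian, bounded controls, multipliers and model Hessians, and Cauchy–type decrease of the steps. We give a short self–contained proof under the same hypotheses. It rests on one inequality: while the residual stays away from zero, so does the product of the penalty parameter and the squared trust radius.

With exact Lipschitz Hessians, adjoint multipliers, and a fraction of optimal decrease, the same argument gives their second–order residual theorem. Bounded iterates then have a KKT limit point that satisfies the second–order necessary conditions if it is nondegenerate. An example shows that this proviso, absent from their report, cannot be dropped. We also obtain q–quadratic convergence of damped Newton steps to a nondegenerate point satisfying the second–order sufficient conditions, under a tighter damping rule than theirs.

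**Keywords.** Nonlinear programming, SQP methods, trust regions, affine scaling, global convergence.

**AMS subject classifications.** 49M37, 90C30, 90C55

## 1. Introduction

We consider the problem

$$\text{minimize } f(y,u)\quad\text{subject to}\quad C(y,u)=0,\quad a\le u\le b, \tag{1.1}$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and possibly infinite bounds $a<b$. The functions $f$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Dennis, Heinkenschloss, and Vicente [4] solve (1.1) by combining composite SQP steps with the affine scaling of Coleman and Li [2]. Their main theorem [4, Thm. 7.1] is global convergence to first–order stationarity, along a subsequence, under the assumptions recalled in Section 2.3.

The difficulty is that the penalty parameter $\rho_k$ might grow while the trust radius $\delta_k$ collapses. In [4] this is excluded by referring to six lemmas of Dennis, El–Alem, and Maciel [3, Lems. 7.9–7.13, 8.2]. That theory bounds the radius from below twice: first at iterations where $\rho_k$ is raised, and then, once $\rho_k$ is known to be bounded, at all iterations. A separate argument, extending that of Dennis and Vicente [5], treats second–order convergence. The inexact algorithms of [9] are analyzed in the framework of [3], while [8] uses a different penalty update.

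We bound the radius once, before anything is known about the size of $\rho_k$. If convergence fails, then for all large $k$

$$\rho_k\delta_k^2\ge\kappa,\qquad\text{and}\qquad \rho_k\delta_k\le K\ \text{ whenever $\rho_k$ is raised.}$$

These two inequalities bound $\rho_k$ from above and $\delta_k$ from below. The argument does not involve the bounds on $u$, and it covers the first– and second–order theorems together.

Several ingredients are borrowed. From El–Alem [6] and from [3] come the comparison of $\|C(x_k)\|$ with $\alpha\delta_k$, the bound on $\rho_k\delta_k$, and the idea of looking back over rejected steps. The model decrease estimates are those of [10], [2], and [4]. Our contribution is the first inequality above, valid at every late iteration, and its use in Proposition 4.1. We have not found this argument in the literature.

Section 2 states the algorithms. Sections 3 and 4 contain the entire proof of the main theorem and use no result from the works cited. Sections 5 and 6 treat second–order convergence and the local rate, and correct two statements of [4]. All references to [4] are to the technical report.

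We write $x=(y,u)$, $J=(C_y\ \ C_u)$ for the Jacobian of $C$, and $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. A subscript $k$ denotes evaluation at the $k$th iterate, and unmarked norms are Euclidean. The letters $\kappa$ and $K$ denote positive constants that are independent of $k$ and may change from one occurrence to the next.

## 2. The algorithms

### 2.1. Optimality conditions

Put

$$Z=-C_y^{-1}C_u,\qquad W=\begin{pmatrix}Z\\ I\end{pmatrix},\qquad g=W^T\nabla f,\qquad \lambda(x)=-C_y^{-T}\nabla_yf,$$

so that $JW=0$. For $a\le u\le b$ and $h\in\mathbb R^{n-m}$, let $D(u,h)$ be the nonnegative diagonal matrix with

$$D(u,h)_{ii}^2=\begin{cases}b_i-u_i&\text{if } h_i<0,\ b_i<+\infty,\\ u_i-a_i&\text{if } h_i\ge0,\ a_i>-\infty,\\ 1&\text{otherwise.}\end{cases}$$

A feasible point $x_*$, with $g_*=g(x_*)$, is a *first–order KKT point* if $D(u_*,g_*)g_*=0$. Let $F=\{i:a_i<u_{*,i}<b_i\}$ and $G(x)=W^T\nabla^2_{xx}\ell(x,\lambda(x))W$. Such a point is *nondegenerate* if $g_{*,i}\ne0$ for all $i\notin F$. It satisfies the *second–order necessary conditions* if the $F\times F$ block of $G(x_*)$ is positive semidefinite.

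### 2.2. Outline of the algorithms

A trial step has the form $s_k=s_k^{\mathsf n}+W_kv_k$, where the quasi–normal component $s_k^{\mathsf n}$ has zero $u$ part. Given a symmetric matrix $H_k$, define

$$\begin{aligned}
q_k(s)&=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks, &\bar g_k&=g_k+W_k^TH_ks_k^{\mathsf n},\\
\bar D_k&=D(u_k,\bar g_k), &E_k&=\operatorname{diag}(|g_{k,i}|),\\
B_k&=W_k^TH_kW_k+E_k\bar D_k^{-2}, &\psi_k(v)&=\bar g_k^Tv+\tfrac12v^TB_kv.
\end{aligned}$$

The trust region for $v_k$ uses the norm $\|v\|_k=(v^TM_kv)^{1/2}$. Here $M_k=\bar D_k^{-2}$ in the decoupled approach and $M_k=\bar D_k^{-2}+Z_k^TZ_k$ in the coupled approach. The infeasibility, the scaled gradient norm, and the step length are

$$\theta_k=\|C_k\|,\qquad \chi_k=\|\bar D_k\bar g_k\|,\qquad \mu_k=\max\{\|s_k^{\mathsf n}\|,\|v_k\|_k\}.$$

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. For a trial multiplier $\lambda_k^+=\lambda_k+\Delta\lambda_k$, set

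$$\begin{aligned}
V_k&=\theta_k^2-\|C_k+J_ks_k\|^2,\\
P_k&=q_k(0)-q_k(s_k)-\Delta\lambda_k^T(C_k+J_ks_k),\\
pred_k&=P_k+\rho_kV_k,\\
ared_k&=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k^+;\rho_k).
\end{aligned}$$

**Algorithm 2.1** ([4, Alg. 5.1]). Take $x_0$ with $a<u_0<b$, a multiplier $\lambda_0$, and parameters $\alpha_1,\eta_1,\sigma\in(0,1)$, $\delta_0,\delta_{min}\in(0,\delta_{max}]$, $\bar\rho>0$, $\rho_{-1}\ge1$, and $1\le\beta<1/\alpha_1$. For $k=0,1,\dots$:

1. Choose $\sigma_k\in[\sigma,1)$. Compute $\lambda_k^+$ and a step with $\mu_k\le\beta\delta_k$ such that $v=v_k$ satisfies
$$\sigma_k(a-u_k)\le v\le\sigma_k(b-u_k). \tag{2.1}$$
2. If $P_k+\frac12\rho_{k-1}V_k\ge0$, keep $\rho_k=\rho_{k-1}$. Otherwise raise it to $\rho_k=\bar\rho-2P_k/V_k$.
3. If $ared_k<\eta_1pred_k$, reject the step: keep $x_k$ and $\lambda_k$, and set $\delta_{k+1}=\alpha_1\mu_k$. Otherwise accept it: set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k^+$, and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$.

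### 2.3. Assumptions

The following regroup the standing assumptions of [4] and are in force throughout.

**A.1** On an open set $\Omega$ containing the segments $[x_k,x_k+s_k]$, the functions $f$ and $C$ are twice continuously differentiable. They and their first two derivatives are bounded there.

**A.2** On $\Omega$, the matrix $C_y$ has a uniformly bounded inverse.

**A.3** The sequences $\{H_k\}$, $\{\lambda_k\}$, $\{\lambda_k^+\}$, and $\{u_k\}$ are bounded.

The main theorem needs only the first of the following conditions.

**C.1** For fixed $\kappa,K,\beta_1>0$,

$$\|s_k^{\mathsf n}\|\le K\theta_k,\qquad V_k\ge\kappa\theta_k\min\{\theta_k,\delta_k\},\qquad \psi_k(v_k)\le\beta_1\psi_k(c_k).$$

Here $c_k$ minimizes $\psi_k$ over the multiples $v$ of $\bar D_k^2\bar g_k$ that satisfy (2.1) and $\|v\|_k\le\delta_k$.

**C.2** For a fixed $\beta_2>0$, $\psi_k(v_k)\le\beta_2\psi_k(\tau_ko_k)$. Here $o_k$ minimizes $\psi_k$ subject to $\|v\|_k\le\delta_k$, and

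$$\tau_k=\sigma_k\max\{t\in[0,1]:a\le u_k+to_k\le b\}.$$

**C.3** The second derivatives of $f$ and $C$ are Lipschitz on $\Omega$, and so extend continuously to its closure. Moreover, $\lambda_k=\lambda(x_k)$, $\lambda_k^+=\lambda(x_k+s_k)$, and $H_k=\nabla^2_{xx}\ell(x_k,\lambda_k)$.

*Remark 2.1.* We have made explicit two conventions used tacitly in [4]. The set $\Omega$ contains the segments on which Taylor's theorem is applied. Also, a rejection reduces the radius, that is, $\alpha_1\beta<1$; this is automatic in the usual case $\beta=1$. Our formula for $\tau_k$ corrects a sign misprint in [4, (5.17)].

## 3. Intermediate results

Condition C.1 is assumed from now on. By A.1–A.3, the quantities $\theta_k,\delta_k,\mu_k,W_k,\bar g_k,\bar D_k,E_k$ are bounded, and

$$\|\bar D_k^{-1}v\|\le\|v\|_k\le K\|\bar D_k^{-1}v\|,\qquad \|s_k\|\le K\mu_k,\qquad \|C_k+J_ks_k\|\le\theta_k.$$

Everything will be expressed through the tangential decrease

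$$T_k=q_k(s_k^{\mathsf n})-q_k(s_k).$$

**Lemma 3.1.** *We have $T_k\ge-\psi_k(v_k)\ge\kappa\chi_k\min\{\chi_k,\delta_k\}$.*

*Proof.* Since $J_kW_k=0$, we have $T_k=-\psi_k(v_k)+\frac12v_k^TE_k\bar D_k^{-2}v_k$. This gives the first inequality.

For the second, we may assume $\chi_k>0$. Take $v=-t\bar D_k^2\bar g_k$ with $t=t_0\min\{1,\delta_k/\chi_k\}$ and a small fixed $t_0>0$. Then $\|v\|_k\le Kt\chi_k\le\delta_k$. A component moving toward a finite bound covers the fraction $t|\bar g_{k,i}|\le\sigma$ of its distance to that bound, so (2.1) holds. As $\bar D_kB_k\bar D_k$ is bounded,

$$\psi_k(c_k)\le\psi_k(v)\le-t\chi_k^2+Kt^2\chi_k^2\le-\tfrac12t\chi_k^2.\qquad\square$$

The exponent $p$ in the next lemma lets us treat both orders together. For the main theorem, read $p=1$.

**Lemma 3.2.** *Let $p=1$, or let $p=2$ and assume C.3. Then*

$$|P_k-T_k|\le K\theta_k\mu_k^{p-1}, \tag{3.1}$$

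$$pred_k-ared_k\le K\mu_k^{p+1}+K\rho_k\mu_k^2(\theta_k+\mu_k^2). \tag{3.2}$$

*Proof.* We have $\|\Delta\lambda_k\|\le K\mu_k^{p-1}$. This follows from A.3 if $p=1$, and from the bounded derivative of $\lambda(\cdot)$ if $p=2$. Now

$$P_k-T_k=-\nabla_x\ell_k^Ts_k^{\mathsf n}-\tfrac12(s_k^{\mathsf n})^TH_ks_k^{\mathsf n}-\Delta\lambda_k^T(C_k+J_ks_k).$$

The last two terms obey (3.1). The first is $O(\theta_k)$, and it vanishes under C.3 because then $\nabla_y\ell_k=0$.

Next, write $C(x_k+s_k)=C_k+J_ks_k+R_k$, where $\|R_k\|\le K\mu_k^2$. Then

$$\begin{aligned}
pred_k-ared_k={}&[\ell(x_k+s_k,\lambda_k)-q_k(s_k)]+\Delta\lambda_k^TR_k\\
&+\rho_k\big(2(C_k+J_ks_k)^TR_k+\|R_k\|^2\big).
\end{aligned}$$

The bracket is $O(\mu_k^{p+1})$ by Taylor's theorem, and (3.2) follows. $\square$

If $V_k=0$, then $\theta_k=0$ and $P_k=T_k\ge0$, so Step 2 is well defined. By that step, each raise adds more than $\bar\rho$ to the penalty parameter, and

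$$\rho_k\ge\rho_{k-1}\ge1,\qquad pred_k\ge\tfrac12\rho_kV_k\ge0. \tag{3.3}$$

By (3.2) and (3.3), a step with $\mu_k=0$ is accepted. Hence $\delta_k>0$ for all $k$.

## 4. Global first–order convergence

**Proposition 4.1.** *Assume C.1. Let $p=1$, or let $p=2$ and assume C.3 as well. Then*

$$\liminf_k\big(\theta_k+T_k/\delta_k^p\big)=0.$$

*Proof.* Suppose that $\theta_k+T_k/\delta_k^p\ge2\epsilon>0$ for all $k\ge k_0$, and consider only such $k$. Fix $\alpha>0$ with $\alpha\delta_{max}\le\epsilon$. Call iteration $k$ *near* if $\theta_k\le\alpha\delta_k$, and *far* otherwise.

At a near iteration $T_k\ge\epsilon\delta_k^p$, so (3.1) gives $P_k\ge(\epsilon-K\alpha)\delta_k^p$. Taking $\alpha$ small enough and using C.1, we obtain

$$\begin{aligned}
\text{near:}&\quad P_k\ge\kappa\delta_k^p,\quad V_k\ge\kappa\theta_k^2;\\
\text{far:}&\quad V_k\ge\kappa\theta_k\delta_k.
\end{aligned} \tag{4.1}$$

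(i) *One iteration.* If step $k$ is rejected, then (3.2) gives

$$(1-\eta_1)\,pred_k<K\mu_k^{p+1}+K\rho_k\mu_k^2(\theta_k+\mu_k^2). \tag{4.2}$$

At a far iteration the left side is at least $\kappa\rho_k\theta_k\delta_k$, by (3.3). The right side is at most $K\rho_k\mu_k\delta_k$. Hence $\mu_k\ge\kappa\theta_k$.

At a near iteration the left side is at least $\kappa\delta_k^p+\kappa\rho_k\theta_k^2$. By Young's inequality, the second of these terms absorbs $K\rho_k\mu_k^2\theta_k$ at the cost of a multiple of $\rho_k\mu_k^4$. Thus $\delta_k^p\le K(\mu_k^{p+1}+\rho_k\mu_k^4)$. Dividing by $\delta_k^p$ and using $\mu_k^2\le K\mu_k^p\le K\delta_k^p$ gives $1\le K(\mu_k+\rho_k\mu_k^2)$. Since $\rho_k\ge1$, this forces $\rho_k\mu_k^2\ge\kappa$.

Recall that $\delta_{k+1}=\alpha_1\mu_k$ after a rejection and $\delta_{k+1}\ge\delta_{min}$ after an acceptance. So there is a constant $c>0$, which we take no larger than $\rho_{k_0}\delta_{k_0}^2$, such that

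$$\begin{aligned}
\delta_{k+1}&\ge c\,\theta_k&&\text{after a far rejection,}\\
\rho_k\delta_{k+1}^2&\ge c&&\text{after any other iteration.}
\end{aligned} \tag{4.3}$$

(ii) *The lower bound.* Given $k$, let $i\in[k_0,k]$ be the smallest index such that $i,\dots,k-1$ are all far rejections. The list may be empty. Either $i=k_0$ or iteration $i-1$ is not a far rejection, and in both cases $\rho_i\delta_i^2\ge c$. If $i<k$, the iterate has not moved since iteration $i$, so

$$\delta_k\ge c\,\theta_{k-1}=c\,\theta_i>c\,\alpha\,\delta_i.$$

Thus a string of far rejections, however long, costs only one factor $c\alpha$. Since $\rho_k\ge\rho_i$,

$$\rho_k\delta_k^2\ge c\min\{1,c^2\alpha^2\}\qquad\text{for all }k\ge k_0. \tag{4.4}$$

(iii) *The penalty parameter.* If $\rho_k$ is raised, then $P_k<0$, so iteration $k$ is far. By (3.1) and $T_k\ge0$ we have $-P_k\le K\theta_k$. Hence $\rho_k=\bar\rho-2P_k/V_k\le K/\delta_k$, and (4.4) yields

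$$\rho_k=\frac{(\rho_k\delta_k)^2}{\rho_k\delta_k^2}\le K.$$

Each raise adds more than $\bar\rho$, so $\rho_k$ is eventually a constant $\rho_*$. By (4.4) again, $\delta_k\ge\kappa$.

(iv) *The contradiction.* A rejection multiplies the radius by at most $\alpha_1\beta<1$, so infinitely many steps are accepted. By (3.3), (4.1), and $\delta_k\ge\kappa$, we have $pred_k\ge\kappa$ at near and far iterations alike. For large $k$, the value $L(x_k,\lambda_k;\rho_*)$ is therefore unchanged by a rejection and falls by at least $\eta_1\kappa$ at each acceptance. But it is bounded below, by A.1 and A.3. $\square$

The main theorem follows.

**Theorem 4.1** ([4, Thm. 7.1 and Cor. 7.1]). *Under A.1–A.3 and C.1, in both the decoupled and the coupled approach,*

$$\liminf_k\big(\|D(u_k,g_k)W_k^T\nabla f_k\|+\|C_k\|\big)=0.$$

*If $\{x_k\}$ is bounded, it has a limit point that is a first–order KKT point.*

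*Proof.* Lemma 3.1 gives $T_k/\delta_k\ge\kappa\chi_k\min\{\chi_k,1\}$. By Proposition 4.1 with $p=1$, both $\theta_k$ and $\chi_k$ tend to zero along some subsequence.

The $i$th component of $D(u_k,h)h$ is a function of $h_i$ made of two linear pieces that meet at the origin and have bounded slopes. Therefore

$$\|D(u_k,g_k)g_k\|\le\chi_k+K\|g_k-\bar g_k\|\le\chi_k+K\theta_k,$$

which proves the first claim. At a limit point of this subsequence, $C_y$ is invertible by A.2. The second claim then follows from the continuity of $C$, $g$, and $(u,h)\mapsto D(u,h)h$. $\square$

## 5. Global second–order convergence

We use the standard property of global minimizers of a quadratic over an ellipsoid [7], [11]: there is a multiplier $\gamma_k\ge0$ such that

$$B_k+\gamma_kM_k\succeq0,\qquad (B_k+\gamma_kM_k)o_k=-\bar g_k,\qquad \gamma_k(\delta_k-\|o_k\|_k)=0. \tag{5.1}$$

**Theorem 5.1** ([4, Thm. 8.1]). *Under A.1–A.3 and C.1–C.3,*

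$$\liminf_k\big(\chi_k+\theta_k+\tau_k^2\gamma_k\big)=0.$$

*Proof.* By (5.1),

$$-\psi_k(\tau_ko_k)=\big(\tau_k-\tfrac12\tau_k^2\big)\,o_k^T(B_k+\gamma_kM_k)o_k+\tfrac12\tau_k^2\gamma_k\delta_k^2\ge\tfrac12\tau_k^2\gamma_k\delta_k^2.$$

Together with C.2 and Lemma 3.1, this gives $T_k/\delta_k^2\ge\kappa(\tau_k^2\gamma_k+\chi_k\min\{\chi_k,1\})$. Apply Proposition 4.1 with $p=2$. $\square$

**Theorem 5.2.** *Under A.1–A.3 and C.1–C.3, a bounded sequence $\{x_k\}$ has a limit point $x_*$ that is a first–order KKT point and that, if nondegenerate, satisfies the second–order necessary conditions.*

*Proof.* Pass to a subsequence along which $x_k\to x_*$ and $\chi_k+\theta_k+\tau_k^2\gamma_k\to0$. As in Theorem 4.1, $x_*$ is a first–order KKT point, and $\bar g_k\to g_*$.

Suppose that $x_*$ is nondegenerate. For $i\notin F$ and large $k$, the entry $(\bar D_k)_{ii}^2$ is the distance from $u_{k,i}$ to the bound it approaches. All other distances to bounds stay away from zero. Hence, for all $i$ and large $k$,

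$$\min\{u_{k,i}-a_i,\ b_i-u_{k,i}\}\ge\kappa(\bar D_k)_{ii}^2. \tag{5.2}$$

Multiplying the linear system in (5.1) by $\bar D_k^2$ gives

$$(E_k+\gamma_kI)o_k=-\bar D_k^2\big(\bar g_k+G_ko_k+\gamma_k(M_k-\bar D_k^{-2})o_k\big).$$

Both $o_k$ and $M_k-\bar D_k^{-2}$ are bounded, so $\gamma_k|o_{k,i}|\le K(1+\gamma_k)(\bar D_k)_{ii}^2$. With (5.2), this shows that $\tau_k\ge\kappa\gamma_k/(1+\gamma_k)$. Since $\tau_k^2\gamma_k\to0$, we conclude that $\gamma_k\to0$.

Let $w$ be supported on $F$. For $i\in F$, the entries $(\bar D_k^{-2})_{ii}$ are bounded and $(E_k)_{ii}\to0$. Therefore

$$0\le w^T(B_k+\gamma_kM_k)w\longrightarrow w^TG(x_*)w.\qquad\square$$

Theorem 8.2 of [4] asserts the second–order conditions without assuming nondegeneracy. That assertion is false.

**Example 5.1.** Let $C(y,u)=y\in\mathbb R$ and $f=\frac12u^TQu$ with $u\in\mathbb R^3$, and let $u_1\ge0$ be the only bound. Take

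$$Q=\begin{pmatrix}-2&-1&0\\-1&-2&0\\0&0&1\end{pmatrix},\qquad w=\begin{pmatrix}2\\-3\\6\end{pmatrix},\qquad h=Qw=\begin{pmatrix}-1\\4\\6\end{pmatrix}.$$

Then $w^TQw=22$, $h^TQh=10$, and $\|h\|^2=53$. Use the multipliers and Hessians of C.3, with $\sigma_k=\frac12$ and $\delta_0=\delta_{min}=\delta_{max}=1$.

Consider $y_k=0$, $u_k=t_kw$, and $v_k=-u_k/2$, where $t_k=2^{-k}t_0$ and $t_0>0$ is small. These steps satisfy (2.1), and they are accepted because $ared_k=pred_k>0$. We have $\bar g_k=t_kh$, $\bar D_k=M_k=I$, and $B_k=Q+E_k$ with $E_k=O(t_k)$. Hence

$$\psi_k(v_k)/t_k^2\to-\tfrac{33}{4},\qquad \psi_k(c_k)/t_k^2\ge-\tfrac{53^2}{20}>-141.$$

The minimizers of $v^TQv$ on the unit ball are $\pm(1,1,0)/\sqrt2$. Also $h^To_k\le0$, because $\psi_k(o_k)\le\psi_k(-o_k)$. So $o_k\to-(1,1,0)/\sqrt2$, and this direction is blocked by the bound. It follows that

$$\tau_ko_k/t_k\to-(1,1,0),\qquad \psi_k(\tau_ko_k)/t_k^2\to-6.$$

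For small $t_0$, conditions C.1–C.3 thus hold with $\beta_1=1/20$ and $\beta_2=1$, and A.1–A.3 hold on a ball. The iterates converge to $x_*=0$. There $F=\{2,3\}$, and the corresponding block of $G(x_*)=Q$ is $\operatorname{diag}(-2,1)$, which is indefinite. The step of the original proof that fails here is [4, (8.12)].

## 6. Local rate of convergence

The local result needs one more condition. The Newton components are $s_k^{\mathsf n}=(-C_y(x_k)^{-1}C_k,\,0)$ and $v_k^{\mathsf N}=-B_k^{-1}\bar g_k$. Define $\tau_k^{\mathsf N}$ like $\tau_k$, with $v_k^{\mathsf N}$ in place of $o_k$.

**C.4** The step $s_k^{\mathsf n}+\tau_k^{\mathsf N}W_kv_k^{\mathsf N}$ is used whenever it is defined and its length $\mu_k$ is at most $\delta_k$. Moreover, $1-\sigma_k\le K\|\bar D_k^2\bar g_k\|$.

*Remark 6.1.* In [4] only $1-\sigma_k=O(\|\bar D_k\bar g_k\|)$ is required. This is too weak for the quadratic rate claimed in [4, Cor. 9.1]. For $f=u$, $C=y$, and $u\ge0$, it allows $\sigma_k=1-\sqrt{u_k}$, and the damped Newton iteration becomes $u_{k+1}=u_k^{3/2}$.

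**Theorem 6.1.** *Assume A.1–A.3, C.1, and C.3. Let $x_k$ converge to a nondegenerate first–order KKT point $x_*\in\Omega$ at which the $F\times F$ block of $G(x_*)$ is positive definite. Then only finitely many steps are rejected. If C.4 also holds, the convergence is q–quadratic.*

*Proof.* Let $d_k=\|x_k-x_*\|$ and let $k$ be large. Then $\theta_k$ and $\bar g_k-g_*$ are $O(d_k)$. For $i\notin F$ we have $(\bar D_k)_{ii}^2=|u_{k,i}-u_{*,i}|$ and $(E_k)_{ii}\to|g_{*,i}|>0$. For $i\in F$ we have $(\bar D_k)_{ii}\ge\kappa$ and $(E_k)_{ii}\to0$. Consequently $\chi_k\to0$ and $\bar D_kB_k\bar D_k\succeq\kappa I$. Also, $A_k=\bar D_k^2G_k+E_k$ has a bounded inverse, since up to $o(1)$ it is block triangular with uniformly invertible diagonal blocks.

From $\psi_k(v_k)\le0$ we get $\|v_k\|_k\le K\chi_k$. Hence $\mu_k\to0$, and Lemma 3.1 gives $T_k\ge\kappa\|v_k\|_k^2$. Using $\|s_k^{\mathsf n}\|^2\le K\theta_k\mu_k$ and (3.1), we find

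$$P_k\ge\kappa\mu_k^2-K\theta_k\mu_k.$$

Fix a small $\alpha>0$. Then $P_k\ge\kappa\mu_k^2$ if $\theta_k\le\alpha\mu_k$, and $V_k\ge\kappa\theta_k\mu_k$ otherwise. A raise can occur only in the second case, and it gives $\rho_k\le K$. So $\{\rho_k\}$ is bounded, and in both cases

$$pred_k\ge\kappa\mu_k(\mu_k+\theta_k),\qquad pred_k-ared_k\le K\mu_k^2(\mu_k+\theta_k).$$

Thus all late steps are accepted, and eventually $\delta_k\ge\delta_{min}$.

Now assume C.4. The estimates that gave $\mu_k\to0$ apply to the damped Newton step, so that step is eventually used. Put $v=v_k^{\mathsf N}$ and $z=x_k+s_k^{\mathsf n}+W_kv-x_*$. The Newton equation reads

$$\bar D_k^2(\bar g_k+G_kv)+E_kv=0. \tag{6.1}$$

Since $\bar D_k^2\bar g_k=O(d_k)$, it gives $v=O(d_k)$. Next, $J_kz=J_k(x_k-x_*)-C_k=O(d_k^2)$, so $z=W_kz_u+O(d_k^2)$. With $\lambda_*=\lambda(x_*)$ we have $\nabla_x\ell(x_*,\lambda_*)=(0,g_*)$, and Taylor's theorem yields

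$$\bar g_k+G_kv=W_k^T\big(\nabla_x\ell(x_k,\lambda_*)+H_k(s_k^{\mathsf n}+W_kv)\big)=g_*+G_kz_u+O(d_k^2).$$

Moreover, $\bar D_k^2g_*=E_k(u_k-u_*)+O(d_k^2)$. Substitution in (6.1) gives $A_kz_u=O(d_k^2)$, so $z=O(d_k^2)$.

For $i\notin F$, row $i$ of (6.1) shows that $v_i=-(u_{k,i}-u_{*,i})(1+O(d_k))$. The remaining bounds are at a distance at least $\kappa$, and $1-\sigma_k=O(d_k)$. Hence $1-\tau_k^{\mathsf N}=O(d_k)$, an estimate that goes back to [1]. Finally,

$$x_{k+1}-x_*=z-(1-\tau_k^{\mathsf N})W_kv=O(d_k^2).\qquad\square$$

## 7. Conclusions

Under its original hypotheses, the main theorem of [4] follows from two elementary estimates and the inequality $\rho_k\delta_k^2\ge\kappa$. The second–order residual theorem follows from the same proposition with one exponent changed. Two further statements of [4] do not hold as printed, and we have proved them in corrected form: the second–order conditions at a nondegenerate limit point, and the quadratic rate under the damping rule in C.4.
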